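# Identification Properties of Bidirectional Deep Quantile Regression for Change Point Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of deep quantile change point estimators concerns the quantile of an observation given its past, but the networks that are fitted may also read its future. This article asks what such a bidirectional quantile determines. A quantile given the past fixes one number in each conditional distribution. In contrast, a single bidirectional quantile, at any one level, is shown to determine the entire law of the process. The result holds in a non-parametric class of recurrent models, under a non-degeneracy condition on the memory and an exponential tail condition that cannot be relaxed to stretched exponential tails. It extends to ARMA-ARCH models with Student-t errors. Among regular light-tailed ARMA-ARCH models with a moving average part, the bidirectional median fails only for the homoscedastic Gaussian model. Consequently, one pinball loss consistently locates every change of law in these settings, including changes in volatility, skewness or tail weight alone.

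**Keywords:** Change Point, Deep Quantile Regression, Bidirectional Network, Identifiability, Moment Problem

## 1. Introduction

A change point method can find only those changes that move its target. For quantile regression [1], the usual target is the $\tau$-th quantile of $Y_t$ given the past. Deep networks have been used to forecast this quantile [2], and their convergence rates under dependence are known [3]. However well it is estimated, the target misses most changes. With symmetric errors, for example, the conditional median is unaffected by volatility.

Kinyita, Waititu and Ngunyi [4] locate a break by minimizing the pinball loss of two networks fitted on either side of it. Their theory conditions on lagged information, and their Assumption 9 postulates that the break is visible. Their simulations, however, use a *bidirectional* recurrent network. They do not specify its inputs. If $Y_t$ itself is visible the loss can be made zero, so $Y_t$ is taken here to be masked. The target is then the quantile of $Y_t$ given both past and future. Which changes move this target?

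For a large class of processes with infinite memory, all of them do. An observation in the remote future tilts the conditional density of $Y_t$ very slightly. The response of the quantile to such tilts determines every moment of that density weighted by the pinball loss, and these moments determine the process.

Earlier identification results use more information or cover special targets. The full conditional *distributions* determine a positive joint density [5] [6]. Bryc [7] determined the marginal laws of stationary sequences with linear two-sided means and suitable quadratic two-sided variances. Linearity of Pitman estimators characterizes Gaussian errors [8]. The closest result on quantiles is that of Barnes, Dytso, Liu and Poor [9], developed further in [10]: under known Gaussian noise, a *linear* posterior median forces a Gaussian prior. Identification from masked predictions was studied for the parameters of hidden Markov models in [11]. Here the quantile is non-linear, the whole conditional density is unknown, and only one level $\tau$ is used. I know of no earlier identification theorem of this kind.

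Section 2 proves the identification theorem and its consequence for change points. Section 3 treats ARMA-ARCH models and examines the assumptions. Section 4 concludes.

## 2. Methodology

### 2.1. Bidirectional Quantile Regression

Fix $\tau\in(0,1)$. Let $\psi(u)=\tau-\mathbb I\{u<0\}$, so that $\rho(u)=u\psi(u)$ is the pinball loss.

**Definition 2.1.** The bidirectional quantile with look-ahead $k$ is the $\tau$-th quantile of $Y_t$ given $(Y_j)_{j<t}$ and $Y_{t+1},\dots,Y_{t+k}$.

The case $k=0$ is the usual conditional quantile.

### 2.2. Recurrent Models

A *filter* of order $d$ is a polynomial $a(x)=1+a_1x+\dots+a_dx^d$ with no zero in the closed unit disc; $a_d=0$ is allowed. Its state is $s_t=(\xi_{t-1},\dots,\xi_{t-d})$, where $a(B)\xi_t=Y_t$ and $B$ is the backshift. Thus

$$s_{t+1}=As_t+bY_t, \tag{1}$$

where $A$ has spectral radius below one and $b,Ab,\dots,A^{d-1}b$ is a basis of $\mathbb R^d$.

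In a *recurrent model*, $Y_t$ has conditional density $p(\cdot\mid s_t)$ given the past. The *read-out* $p$ has no parametric form. A linear filter followed by a non-linear read-out is the classical description of fading memory [12].

Two models with filters $a$ and $\tilde a$ are both read-outs of $a\tilde a$, and the assumptions below are preserved by this enlargement. Hence two models can always be compared on a common filter. Tildes mark the objects of the second model.

Let $f_k(u,w\mid s)$ be the density of $(Y_0,Y_1,\dots,Y_k)$ at $(u,w_1,\dots,w_k)$ given $s_0=s$. The bidirectional quantile $q_k(s,w)$ is the $\tau$-th quantile of the density proportional to $f_k(\cdot,w\mid s)$.

### 2.3. Identification Properties of the Bidirectional Quantile

#### 2.3.1. Assumptions

**Assumption 1.** *The read-out $p$ is positive and bounded. The function $\ell=\log p$ is infinitely differentiable in $(y,s)$, and each derivative has at most polynomial growth. The model has a stationary solution with $E\log^+|Y_t|<\infty$.*

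Then $q_k$ is continuous, by Scheffé's lemma. The $d$-step transition law of $s_t$ has a positive density. Therefore the stationary solution is unique and ergodic, and $s_t$ has a positive density.

**Assumption 2.** *For every $j$ there is a $k$ such that $f_k(u,w\mid s)=O(|u|^{-j})$ as $|u|\to\infty$, locally uniformly in $(s,w)$.*

Since $k$ may grow with $j$, this permits heavy-tailed errors.

For $x\in\mathbb R^d$ and a summable sequence $z=(z_1,z_2,\dots)$, put $x_1=x$ and $x_{j+1}=Ax_j+bz_j$. Define

$$G(x,z)=\sum_{j\ge1}\{\ell(z_j\mid x_j)-\ell(0\mid0)\},\qquad \Gamma(x,\zeta)=\frac{\partial G(x,z)}{\partial z_i},\quad \zeta=(z,i). \tag{2}$$

So $G$ is the log-likelihood of the future path $z$ from state $x$, and $\Gamma$ is its score. Because $A^j$ decays geometrically, the series can be differentiated term by term. Each derivative is continuous and bounded by a polynomial in $|x|+\|z\|_1$.

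Write $D_v$ for the derivative in $x$ along $v$. The subspace $V=A^d\mathbb R^d$, on which $A$ is invertible, carries the infinite memory of the filter.

**Assumption 3.** *There is $v\in V$ with $D_v\Gamma\not\equiv0$, and every such $v$ satisfies $D_v^4\Gamma\not\equiv0$.*

In words, the score depends on the remote past, and not as a polynomial of degree three or less.

#### 2.3.2. Preliminary Lemmas

A *configuration* is a pair $\omega=(s,w)$ with $w$ summable, normed by $|s|+\|w\|_1$. Put

$$L_\omega(u)=G\big(s,(u,w_1,w_2,\dots)\big),\qquad v_n=A^{n-1}b .$$

Changing $Y_0$ by $u$ moves $s_n$ by $uv_n$. For each $n_0>d$, the vectors $v_n$ with $n\ge n_0$ span $V$.

Let $q=q(\omega)$ be the $\tau$-th quantile of the density proportional to $e^{L_\omega}$, and define

$$\mu_\omega(F)=\int F(u)\,\psi(u-q)\,e^{L_\omega(u)-L_\omega(q)}\,du .$$

Since $(u-q)\psi(u-q)=\rho(u-q)$, every non-zero real polynomial $P$ satisfies

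$$\mu_\omega(1)=0,\qquad \mu_\omega\big((u-q)P^2\big)>0 . \tag{3}$$

In particular $\mu_\omega(u)>0$.

Given $\omega$, $x$ and $z$, define *probes* $\omega_n$ for $n>d$ as follows. Keep $s,w_1,\dots,w_{n-d-1}$. Choose the next $d$ coordinates so that $s_n=x$ when $u=0$. Continue with $z$ from time $n$. The sequence $(\omega_n)$ is bounded.

**Lemma 1.** *Under Assumptions 1 and 2 the following hold.*

*(i) For every $j$, $e^{L_\omega(u)}=O(|u|^{-j})$ uniformly on bounded sets of configurations. The function $q$ is continuous, and $q_k\to q$ pointwise.*

*(ii) Let $\partial$ be the derivative in one coordinate of $w$, and let $F=\partial L_\omega$. Then $\partial q=\mu_\omega(F)$, and for every polynomial $P$,*

$$\partial\mu_\omega(P)=-P(q)\,\partial q+\mu_\omega\big(P\,\{F-F(q)-L_\omega'(q)\,\partial q\}\big). \tag{4}$$

*(iii) Along probes, $q(\omega_n)\to q(\omega)$ and $L'_{\omega_n}\to L'_\omega$ locally uniformly. If $F_n\to F$ pointwise under a common polynomial bound, then $\mu_{\omega_n}(F_n)\to\mu_\omega(F)$.*

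*Proof.* (i) Choose $J=O(\log(2+|x|))$ with $|A^Jx|\le1$. The first $J$ terms of (2) are each bounded above by a constant. The absolute sum of the remaining terms is bounded in terms of $\|z\|_1$. Hence $G$ and all its partial sums are at most

$$C_0\log(2+|x|)+C(\|z\|_1), \tag{5}$$

where $C_0$ depends only on the model.

Apply (5) to the terms after a time $k_0$. On bounded sets of configurations, $e^{L_\omega(u)}$ and all the functions $f_k/p(0\mid0)^{k+1}$ with $k\ge k_0$ are at most $Cf_{k_0}(u,w\mid s)(2+|u|)^{C_0}$. Assumption 2 gives the decay. The other claims follow by dominated convergence, since the limiting density is positive.

(ii) Apply the implicit function theorem to $\int\psi(u-q)e^{L_\omega(u)}du=0$, and then differentiate the definition of $\mu_\omega(P)$. Part (i) justifies differentiation under the integral.

(iii) The terms of $L_{\omega_n}$ and $L_\omega$ before time $n-d$ coincide. The later terms depend on $u$ only through $uv_{n-d}$, and $v_{n-d}\to0$. So $L'_{\omega_n}\to L'_\omega$ locally uniformly. The numbers $L_{\omega_n}(0)$ are bounded, and (i) supplies the domination for the remaining claims. ∎

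The next lemma is the main step. Its constant $\gamma$ corresponds to the familiar ambiguity between a density and its powers in characterizations by maximum likelihood, as in [13].

**Lemma 2.** *Let $p$ and $\tilde p$ satisfy Assumptions 1 and 2, let $p$ satisfy Assumption 3, and suppose $q\equiv\tilde q$. Then, for every $\omega$ and every polynomial $P$,*

$$\mu_\omega(P)=\tilde\mu_\omega(P)\qquad\text{and}\qquad L'_\omega(q)=\tilde L'_\omega(q).$$

*Proof.* Differentiate $q=\tilde q$ at the probe $\omega_n$ in the coordinate $w_{n+i-1}$. With $\zeta=(z,i)$, Lemma 1(ii) gives

$$\mu_{\omega_n}\big(\Gamma(x+uv_n,\zeta)\big)=\tilde\mu_{\omega_n}\big(\tilde\Gamma(x+uv_n,\zeta)\big). \tag{6}$$

For a linear combination $F$ of $\Gamma$ and $\tilde\Gamma$, let $N(F)=\{v\in V:D_vF\equiv0\}$.

If $N$ is a proper subspace of $V$, then $c_n=\operatorname{dist}(v_n,N)$ tends to zero and is positive infinitely often. Along a subsequence, $v_n=c_n(v+o(1))$ modulo $N$ for some $v\in V\setminus N$. If $N\subset N(F)$, Taylor's theorem gives

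$$F(x+uv_n,\zeta)=P_n(u)+c_n^m\Big\{\frac{u^m}{m!}D_v^mF(x,\zeta)+o(1)\Big\}, \tag{7}$$

where $\deg P_n<m$ and the braces are bounded by a fixed polynomial in $u$. The subsequence does not depend on $\omega$, $x$ or $\zeta$.

*Step 1: the first moment.* Use (7) with $m=1$ and $N=N(\Gamma)\cap N(\tilde\Gamma)$, which is proper by Assumption 3. Dividing (6) by $c_n$ and using Lemma 1(iii) gives

$$\mu_\omega(u)\,D_v\Gamma(x,\zeta)=\tilde\mu_\omega(u)\,D_v\tilde\Gamma(x,\zeta)\quad\text{for all }\omega,x,\zeta .$$

Both first moments are positive, and $v\notin N$. Hence $\gamma=\mu_\omega(u)/\tilde\mu_\omega(u)$ is a positive constant, and

$$D_v\tilde\Gamma=\gamma D_v\Gamma\not\equiv0 . \tag{8}$$

Put $\nu_\omega=\mu_\omega-\gamma\tilde\mu_\omega$ and $\Delta=\tilde\Gamma-\gamma\Gamma$. Then $\nu_\omega(1)=\nu_\omega(u)=0$ for all $\omega$, and (6) becomes

$$\nu_{\omega_n}\big(\Gamma(x+uv_n,\zeta)\big)=\tilde\mu_{\omega_n}\big(\Delta(x+uv_n,\zeta)\big). \tag{9}$$

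*Step 2: the second and third moments.* Suppose that the least $m$ for which $\nu_\omega(u^m)$ is not identically zero is 2 or 3. Take a new subsequence, with $c_n$ and $v$ now associated with $N(\Gamma)$. The left side of (9) is

$$c_n^m\{\nu_\omega(u^m)D_v^m\Gamma(x,\zeta)/m!+o(1)\}.$$

By Assumption 3, its leading coefficient is not identically zero. Therefore $c_n'=\operatorname{dist}(v_n,N(\Delta))$ is eventually positive along the subsequence. Along a further subsequence, the right side of (9) is

$$c_n'\{\tilde\mu_\omega(u)D_{v'}\Delta(x,\zeta)+o(1)\},\qquad v'\notin N(\Delta).$$

This leading coefficient is not identically zero either. So $c_n'/c_n^m$ is bounded away from zero and infinity, and may be assumed to converge to some $\theta\in(0,\infty)$. Thus

$$\nu_\omega(u^m)\,D_v^m\Gamma=m!\,\theta\,\tilde\mu_\omega(u)\,D_{v'}\Delta\quad\text{for all }\omega. \tag{10}$$

As $m\ge2$, the distance from $v_n$ to $N(\Gamma)+N(\Delta)$ is at most $c_n'=o(c_n)$. Hence $v=v^{(1)}+v^{(2)}$ with $v^{(1)}\in N(\Gamma)$ and $v^{(2)}\in N(\Delta)$. Apply $D_{v^{(2)}}$ to (10). The right side vanishes, and the left side becomes $\nu_\omega(u^m)D_v^{m+1}\Gamma$. So $D_v^{m+1}\Gamma\equiv0$, contradicting Assumption 3. Thus every $\nu_\omega$ annihilates the polynomials of degree at most 3.

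*Step 3: all moments.* Let $P$ be a polynomial with $\nu_\omega(P)=0$ for all $\omega$. Return to the subsequence of Step 1, and choose $(x,\zeta)$ with $D_v\Gamma(x,\zeta)\ne0$. Differentiate the identity $\nu_\omega(P)=0$ at $\omega_n$ using (4), and divide by $c_nD_v\Gamma(x,\zeta)$.

By (7) and (8), the normalized quantities $F-F(q)$, $\tilde F-\tilde F(q)$ and $\partial q$ converge to $u-q$, $\gamma(u-q)$ and $\mu_\omega(u)$ respectively. Substituting $\gamma\tilde\mu_\omega=\mu_\omega-\nu_\omega$ in the limit gives

$$(\gamma-1)\mu_\omega(u)P(q)+\mu_\omega(PR_\omega)+\gamma\,\nu_\omega(uP)=0, \tag{11}$$

where

$$R_\omega(u)=(1-\gamma)(u-q)+\mu_\omega(u)\{\tilde L'_\omega(q)-L'_\omega(q)\}.$$

Here $\mu_\omega(u)$ is a number, so $R_\omega$ is affine. The derivation of (11) uses only Step 1.

Fix $\omega$ and take $P=(u-q)R_\omega$, which is admissible by Step 2. The first and last terms of (11) vanish, so (3) forces $R_\omega=0$. Hence $\gamma=1$ and $\tilde L'_\omega(q)=L'_\omega(q)$.

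Now (11) says that if every $\nu_\omega$ annihilates $P$, then every $\nu_\omega$ annihilates $uP$. Induction on the degree completes the proof. ∎

The last lemma is a standard argument with Doob transforms.

**Lemma 3.** *Let $p$ and $\tilde p$ satisfy Assumption 1. If $\tilde L_\omega-L_\omega$ is constant in $u$ for every $\omega$, then $p=\tilde p$.*

*Proof.* The difference $\tilde G(x,z)-G(x,z)$ does not depend on $z_1$. Splitting off initial terms of (2) shows that it does not depend on any single $z_i$. For finitely supported $z$ it therefore equals $U(x)=\tilde G(x,0)-G(x,0)$. Splitting off the first term gives

$$\tilde p(y\mid x)=p(y\mid x)\,e^{c+U(x)-U(Ax+by)},\qquad c=\tilde\ell(0\mid0)-\ell(0\mid0).$$

Under the stationary law of $p$, the sequence $e^{nc+U(s_0)-U(s_n)}$ is a positive martingale, so it has a finite limit. Since $U(s_n)$ is stationary, $c\le0$. By symmetry $c=0$.

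The stationary sequence $e^{-U(s_n)}$ then converges almost surely, which forces $U(s_1)=U(s_0)$ almost surely. As $(s_0,Y_0)$ has a positive density, continuity gives $p=\tilde p$. ∎

#### 2.3.3. Identification

Call $p$ *identified at level $\tau$* if every recurrent model with a different law that satisfies Assumptions 1 and 2 has $\tilde q_k\ne q_k$ for all sufficiently large $k$. No further condition is placed on the competing model.

**Theorem 1 (Identification).** *Let $p$ satisfy Assumptions 1–3. Suppose that for each $s$ there is $c>0$ with $\int e^{c|y|}p(y\mid s)\,dy<\infty$. Then $p$ is identified at every level $\tau\in(0,1)$.*

*Proof.* Suppose $q_k=\tilde q_k$ for infinitely many $k$. Then $q\equiv\tilde q$ by Lemma 1. By Lemma 2, the positive measures

$$\rho(u-q)e^{L_\omega(u)-L_\omega(q)}du\qquad\text{and}\qquad\rho(u-q)e^{\tilde L_\omega(u)-\tilde L_\omega(q)}du$$

have the same moments. By (5), $e^{L_\omega(u)}\le Cp(u\mid s)(2+|u|)^{C_0}$. The first measure therefore has an exponential moment and is determined by its moments. So the two measures coincide, $\tilde L_\omega-L_\omega$ is constant, and Lemma 3 gives $p=\tilde p$. ∎

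### 2.4. Change-Point Detection

Let $p$ and $\tilde p$ satisfy Assumption 1 on a common filter $a$ of order $d$, with $E|Y_t|<\infty$ under both stationary laws. The series is stationary with read-out $p$ up to time $T^*$, after which (1) continues with read-out $\tilde p$. Assume $T^*/T\to\lambda^*\in(0,1)$.

Fix a compact set of filters of order $d$ containing $a$. A member of $\mathcal F_K$ runs one of these filters from the zero state. It then applies a ReLU network to that state and $Y_{t+1},\dots,Y_{t+k}$. The depth, width and absolute parameter values are at most $K$, and the output $h_t$ is clipped to $[-K,K]$. The filter is learned along with the network. The estimator of [4], applied to this class, is

$$\hat T\in\arg\min_{n}\ \min_{h,h'\in\mathcal F_K}\Big\{\sum_{t=1}^{n}\rho(Y_t-h_t)+\sum_{t=n+1}^{T-k}\rho(Y_t-h'_t)\Big\}.$$

**Theorem 2 (Consistency).** *If $q_k\ne\tilde q_k$, then $\hat T/T\to\lambda^*$ in probability for every sufficiently large fixed $K$. In particular, this holds for all large $k$ whenever $p\ne\tilde p$, both satisfy Assumption 2, and one of them is identified at level $\tau$.*

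*Proof.* Let $\mathcal R(h)$ and $\tilde{\mathcal R}(h)$ be the two stationary risks, computed with the filters run over the infinite past. The first task is to show that they have no common minimizer on $\mathcal F_K$ when $K$ is large.

Suppose $h^K$ is a common minimizer along a sequence $K\to\infty$. The variables $q_k$ and $\tilde q_k$ are integrable in their own regimes, and bounded ReLU networks are dense in $L_1$. So both excess risks of $h^K$ tend to zero. The conditional risk is convex with a unique minimizer. Hence $h^K\to q_k$ in probability in the first regime, and $h^K\to\tilde q_k$ in probability in the second.

Pass to a subsequence on which the filters $a^K$ of $h^K$ converge. Let $X_K$ consist of the time-zero state of $aa^K$ together with $Y_1,\dots,Y_k$. Then $h^K$, $q_k$ and $\tilde q_k$ are functions of $X_K$.

Given the observations before time $-2d$, the vector $X_K$ is an invertible affine image of $(Y_{-2d},\dots,Y_{-1},Y_1,\dots,Y_k)$, which has a positive conditional density. These affine maps converge almost surely to an invertible map. In each regime, therefore, the law of $X_K$ converges in total variation to a law with a positive density. The two sequences of laws are thus mutually contiguous. It follows that $q_k=\tilde q_k$ almost everywhere, and so everywhere, a contradiction.

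By compactness, for large $K$,

$$\delta=\min(\mathcal R+\tilde{\mathcal R})-\min\mathcal R-\min\tilde{\mathcal R}>0 .$$

The summands $\rho(Y_t-h_t)-\rho(Y_t)$ are bounded and continuous on a compact parameter set, so the uniform ergodic theorem applies in each stationary regime. The post-break path has a law that does not depend on $T$ and is absolutely continuous with respect to the second stationary law. The initial filter states and the $k$ terms straddling the break contribute $O_p(1)$.

Hence the criterion divided by $T$ converges uniformly in probability to its population version. After minimization over the networks, the value of that limit at a fraction $\lambda$ exceeds its value at $\lambda^*$ by at least $\delta\min(|\lambda-\lambda^*|,\lambda^*,1-\lambda^*)$. Consistency follows. ∎

## 3. Results for Specific Models

### 3.1. ARMA-ARCH Models

Consider

$$\Phi(B)Y_t=c_0+\Theta(B)\varepsilon_t,\qquad \varepsilon_t=\sigma_tZ_t,\qquad \sigma_t^2=\alpha_0+\sum_{i=1}^r\alpha_i\varepsilon_{t-i}^2 . \tag{12}$$

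Here $\Phi$ and $\Theta$ are coprime filters and $\Theta$ is not constant. The coefficients satisfy $\alpha_0>0$, $\alpha_i\ge0$ and $\alpha_r>0$, with $r=0$ giving the homoscedastic model.

The $Z_t$ are i.i.d. with a positive density $g$. Assume that $(1+|z|)g(z)$ is bounded, that $\log g$ is smooth with derivatives of polynomial growth, and that (12) has a stationary solution with a logarithmic moment. The regimes displayed in Equations (97)–(98) and (100)–(101) of [4] have this form with $r=1$.

**Theorem 3.** *Let $g$ have an exponential moment or be a Student-t density. Then (12) is identified at every level $\tau$, unless $r=0$ and $g$ is Gaussian. In that case it is not identified by the median.*

*Proof.* Model (12) is a read-out of the filter $\Theta$, taken with a sufficiently large order $d$, and Assumption 1 holds. Write $\Phi/\Theta=\sum_j\pi_jx^j$. Then $\pi_0=1$, and infinitely many $\pi_j$ are non-zero.

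The residuals of a configuration are $\varepsilon_j=e_j+\pi_ju$, where $e_j$ does not depend on $u$. Any single $e_j$ with $j\ge1$ can be varied by a summable change of $w_j,w_{j+1},\dots$. Each factor of $f_k$ is at most $C\min(1,|\varepsilon_j|^{-1})$, so Assumption 2 holds.

*Step 1: Assumption 3.* Moving the initial state along $v\in V$ moves the residuals in a direction $(\delta_j)$, where $\delta_{j-r}$ is a fixed linear function of $A^{j-1}v$. Since $A$ is invertible on $V$, either all $\delta_j$ vanish or infinitely many do not. In the first case $D_v\Gamma\equiv0$. The second case occurs for $v=v_{d+1}$.

Suppose that $D_v^4\Gamma\equiv0$ in the second case. Then $D_v^4G$ does not depend on the future residuals. If $r=0$, this forces $(\log g)^{(5)}\equiv0$, so $\log g$ is a polynomial of degree 2 or 4.

If $r\ge1$, choose $j>r$ with $\delta_{j-r}\ne0$. Only one summand of $G$ involves both $\varepsilon_{j-r}$ and $\varepsilon_j$. Its mixed derivative in these variables is

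$$-\alpha_r\,\varepsilon_{j-r}\,\sigma_j^{-3}\,S(\varepsilon_j/\sigma_j),\qquad S(z)=\{zg'(z)/g(z)\}' .$$

This must be a polynomial on every line with direction $(\delta_{j-r},\dots,\delta_j)$. On such a line $\sigma_j$ grows linearly and $\varepsilon_j/\sigma_j$ stays bounded, so the polynomial tends to zero and hence vanishes. Thus $S\equiv0$ and $g$ is constant, which is impossible.

So Assumption 3 holds unless $r=0$ and $\log g$ is quadratic or quartic. Theorem 1 covers all the other light-tailed cases.

*Step 2: Student-t errors.* Suppose $q\equiv\tilde q$. By Lemma 2, $\gamma=1$ and the left side of (9) is $O(|v_n|^m)$ for every $m$. It therefore decays faster than any exponential.

Suppose some $v\in V$ lies outside $N(\Delta)$. Since $A$ is invertible on $V$, the vector $v$ is a combination of $v_n,\dots,v_{n+d-1}$ with coefficients growing at most exponentially. Hence, for some $C$, $\operatorname{dist}(v_n,N(\Delta))\ge C^{-n}$ infinitely often. By (7), the right side of (9) has the order of this distance along a subsequence, for a suitable $(x,\zeta)$. This is a contradiction, so $N(\Delta)=V$.

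It follows that $H=\tilde L_\omega-L_\omega$ depends, up to an additive constant, only on $u$ and $(s,w_1,\dots,w_d)$. Fix $(s,w_1,\dots,w_d)$. As the later coordinates vary, $q$ ranges over an interval $I$, and $H'=0$ on $I$ by Lemma 2. Normalize $H=0$ on $I$. Then

$$\chi(u)=\psi(u-q)\{1-e^{H(u)}\}$$

is the same function for all $q\in I$. For every choice of the later coordinates and every polynomial $P$, Lemma 2 gives

$$\int P\chi\, e^{L_\omega}\,du=0 . \tag{13}$$

Write $g(z)\propto(c+z^2)^{-\beta}$, and choose $n>d+r$ with $\pi_n\ne0$. The variable $e_n$ enters $e^{L_\omega}$ through $Q^{-\beta}$, where $Q=c\sigma_n^2+\varepsilon_n^2$. It also enters through powers of $\sigma_{n+i}^2$ and $c\sigma_{n+i}^2+\varepsilon_{n+i}^2$ for $1\le i\le r$. All of these are polynomials in $u$ that are positive on $\mathbb R$.

If $r\ge1$, only $Q$ among them involves $e_{n-r}$, and it does so quadratically. So $e_{n-r}$ can be chosen such that $Q$ shares no complex zero with the others. Let $u_0$ be a zero of the quadratic $Q$. It is simple and non-real, and $\partial Q/\partial e_n=2\varepsilon_n$ does not vanish there. Therefore

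$$W_j=e^{-L_\omega}\,\partial_{e_n}^je^{L_\omega}$$

is a rational function of $u$ with no real pole and with a pole of order exactly $j$ at $u_0$.

The function $|\chi|e^{L_\omega}$ has all moments, and bounded changes of $e_n$ alter it by bounded factors. So (13) can be differentiated, giving $\int PW_j\chi e^{L_\omega}du=0$. Choose a complex polynomial $P$ that clears the other poles of $W_j$ and has $P(u_0)\ne0$. Partial fractions and induction on $j$ yield

$$\int(u-u_0)^{-j}\chi\, e^{L_\omega}du=0\qquad\text{for all }j\ge1 .$$

The Cauchy transform of the real measure $\chi e^{L_\omega}du$ thus vanishes on a half-plane. Stieltjes inversion gives $\chi=0$. Hence $H=0$, and Lemma 3 gives $p=\tilde p$.

*Step 3: $r=0$ and $\log g$ quartic.* Here $D_v^3\Gamma\not\equiv0$ whenever $v\in V$ and $D_v\Gamma\not\equiv0$. The proofs of Lemma 2 and Theorem 1 therefore go through once $m=3$ is excluded in Step 2 of that lemma.

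If $m=3$, then (10) gives $\nu_\omega(u^3)=\kappa\mu_\omega(u)$ for a constant $\kappa\ne0$. Let $M_\omega$ be the probability measure proportional to $\rho(u-q)e^{L_\omega}du$. Identity (11) with $P=u-q$ shows that $R_\omega$ has mean zero under $M_\omega$. With $P=(u-q)^2$ it then gives

$$(1-\gamma)\operatorname{Var}(M_\omega)+\gamma\kappa=0 .$$

So $\operatorname{Var}(M_\omega)$ is a positive constant.

On the other hand, choose $n\ge1$ with $\pi_n\neq0$. For some $c>0$,

$$L_\omega''(u)\le C-c\{(e_0+u)^2+\pi_n^2(e_n+\pi_nu)^2\},$$

so $\sup_uL_\omega''\to-\infty$ as $e_n\to\infty$. A variable $X$ with density proportional to $e^{L_\omega}$ is then log-concave with variance tending to zero, and so $E|X-q|\to0$. The moment comparison for log-concave laws gives

$$\operatorname{Var}(M_\omega)\le C_\tau\frac{E|X-q|^3}{E|X-q|}\le C_\tau'(E|X-q|)^2\to0,$$

a contradiction.

*Step 4: $r=0$ and $g$ Gaussian.* Each $f_k(\cdot,w\mid s)$ is a Gaussian curve whose centre does not depend on the error variance. Changing that variance leaves every bidirectional median unchanged. ∎

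For example, take the pre-change model (97) of [4] and alter only its variance equation, or replace its Gaussian errors by Student-t errors. The median given the past does not move. By Theorems 2 and 3, the bidirectional median locates the break consistently.

### 3.2. Sharpness of the Assumptions

Assumption 3 cannot be dropped, even for non-linear models. For a pure ARCH process with symmetric errors, $f_k$ is even in $u$. Every bidirectional median is then zero, whatever the parameters. Theorem 3 shows that an arbitrarily small moving average term removes this blindness.

The tail exponent in Theorem 1 is also the right one.

**Theorem 4.** *For all $\tau,\beta\in(0,1)$ there are distinct read-outs $p$ and $\tilde p$ that satisfy Assumptions 1–3, are bounded by $Ce^{-|y|^\beta}$, and have $q_k=\tilde q_k$ for every $k\ge0$.*

*Proof.* Let $s_{t+1}=s_t/2+Y_t$, let $g(y)\propto\exp\{-(1+y^2)^{\beta/2}\}$, and put

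$$p(y\mid s)=g(y)\big(1+\tfrac12\sin y\sin s\big).$$

Then $f_k(u,w\mid s)$ is proportional to $g(u)\Pi(u)$, where $\Pi$ is a positive trigonometric polynomial with frequencies in $[-3,3]$. Moreover,

$$|\log\Pi(u)-\log\Pi(0)|\le\log3+\sum_{j\ge1}\min(\log3,\,2^{1-j}|u|)\le C\log(2+|u|).$$

The conditional laws are therefore uniformly tight, and there is an $M$ with $|q_k|<M$ for all $k,s,w$.

The perturbation is a periodic function times a band-limited one, a standard device for producing simultaneous spatial and spectral gaps (see [14]). Fix $\beta'\in(\beta,1)$. Let $\phi_1$ be the Fourier transform of a non-zero real even Gevrey bump of order $1/\beta'$ supported in $[-1,1]$. Then $\phi_1$ and each of its derivatives are $O(e^{-c|y|^{\beta'}})$ for some $c>0$.

Let $\phi_2$ be real, smooth, of period $4M$ and zero on $[-M,M]$. Put $\eta=\phi_1\phi_2/\psi$, which is smooth. Require that $\phi_2$ has no frequency in $[-4,4]$ and that $\int\eta=\int\eta\sin=0$. These are finitely many homogeneous linear conditions on an infinite-dimensional space, so a non-zero $\phi_2$ exists. Then $\eta\not\equiv0$, because $\phi_1$ is entire. Scale $\phi_2$ so that $|\eta|\le g/2$, and set

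$$\tilde p(y\mid s)=\{g(y)+\eta(y)\}\big(1+\tfrac12\sin y\sin s\big).$$

Now $\tilde f_k$ is proportional in $u$ to $(g+\eta)\Pi$, with the same $\Pi$. The spectrum of $\phi_1\phi_2$ avoids $[-3,3]$, so

$$\int\psi(u-q_k)\,\eta(u)\Pi(u)\,du=\int\phi_1\phi_2\Pi\,du=0 .$$

Hence $\tilde q_k=q_k$.

It remains to check the assumptions. Both chains are Feller with $E(|Y_t|\mid s_t)$ bounded, so they have integrable stationary solutions. All derivatives of $\eta/g$ are bounded, so Assumptions 1 and 2 hold. At $z=0$, the derivative $\partial G/\partial z_1$ equals $\tfrac12\sin x$ in both models, which gives Assumption 3. ∎

## 4. Conclusion

Letting a quantile network read the future changes what it identifies. For the recurrent models studied here, one quantile level determines the whole law. The visibility of a break, which is an assumption in [4], then holds for every change of law.

The results concern identification and consistency only. The required look-ahead depends on the two regimes, and the proof uses exponentially small effects, so some changes may need very large samples. Two cases remain open: which Markov chains of finite order are identified, and whether Theorem 3 extends to variance equations containing $\sigma_{t-1}^2$, whose state is not linear in the observations.

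## References

[1] Koenker, R. and Bassett, G. (1978) Regression Quantiles. *Econometrica*, **46**, 33-50.

[2] Chronopoulos, I., Raftapostolos, A. and Kapetanios, G. (2024) Forecasting Value-at-Risk Using Deep Neural Network Quantile Regression. *Journal of Financial Econometrics*, **22**, 636-669.

[3] Brown, C. (2024) Statistical Properties of Deep Neural Networks with Dependent Data. arXiv:2410.11113

[4] Kinyita, A.M., Waititu, A. and Ngunyi, A. (2026) Asymptotic Properties of Deep Quantile Regression Estimator for Change Point Detection. *Open Journal of Statistics*, **16**, 419-459.

[5] Brook, D. (1964) On the Distinction between the Conditional Probability and the Joint Probability Approaches in the Specification of Nearest-Neighbour Systems. *Biometrika*, **51**, 481-483.

[6] Besag, J. (1974) Spatial Interaction and the Statistical Analysis of Lattice Systems. *Journal of the Royal Statistical Society B*, **36**, 192-236.

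[7] Bryc, W. (2001) Stationary Random Fields with Linear Regressions. *The Annals of Probability*, **29**, 504-519.

[8] Kagan, A.M., Linnik, Yu.V. and Rao, C.R. (1973) Characterization Problems in Mathematical Statistics. Wiley.

[9] Barnes, L.P., Dytso, A., Liu, J. and Poor, H.V. (2023) $L^1$ Estimation: On the Optimality of Linear Estimators. arXiv:2309.09129

[10] Barnes, L. and Dytso, A. (2025) Functional Uniqueness and Stability of Gaussian Priors in Optimal $L^1$ Estimation. arXiv:2511.16864

[11] Liu, B., Hsu, D., Ravikumar, P. and Risteski, A. (2022) Masked Prediction: A Parameter Identifiability View. *Advances in Neural Information Processing Systems*, **35**.

[12] Boyd, S. and Chua, L.O. (1985) Fading Memory and the Problem of Approximating Nonlinear Operators with Volterra Series. *IEEE Transactions on Circuits and Systems*, **32**, 1150-1161.

[13] Teicher, H. (1961) Maximum Likelihood Characterization of Distributions. *The Annals of Mathematical Statistics*, **32**, 1214-1222.

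[14] Havin, V. and Jöricke, B. (1994) The Uncertainty Principle in Harmonic Analysis. Springer.
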